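\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\Var{\text{\rm Var}}
\def\TV{\text{\rm TV}}
\def\paradot#1{\medskip\noindent{\bf\boldmath #1.}}

\begin{document}
\title{An Exact Strong Law for Two-Chain Adaptive Metropolis-Hastings Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines when the strong law of large numbers holds for a
sampler whose kernels are adapted, in an arbitrary way, by a separate trial
chain. Tran, Pitt and Kohn proved the strong law for bounded functions when
every kernel dominates a fixed multiple of the target. We replace that
multiple by an arbitrary reversible kernel $K$. For every integrable
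function, we find the exact worst-case upper limit of the sample averages in
terms of the Dirichlet form of $K$. This gives a necessary and sufficient
condition for the strong law to hold under every adaptation, with no Doeblin,
drift or Diminishing Adaptation assumption. If the proposals contain a fixed
independent component, the condition for bounded functions is that the
Kullback-Leibler divergence of the target from that component is finite. If
they contain a fixed Gaussian random walk component then, for a wide class of
targets, the condition is a finite logarithmic moment.

\paradot{Keywords} Defensive mixture; Dirichlet form; Inhomogeneous Markov
chain; Markov chain Monte Carlo; Strong law of large numbers.
\end{abstract}

\section{Introduction}

An adaptive Metropolis-Hastings sampler retunes its proposal while it runs.
If the tuning uses the sampler's own iterates, the target distribution $\Pi$
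need not be preserved. Most convergence results therefore require the
adaptation to die out, and also require the kernels to mix at a common rate.
See, e.g., Roberts and Rosenthal (2007), Atchad\'e and Fort (2010) and Fort
et al.\ (2011).

Tran et al.\ (2013) avoid the first requirement by tuning a main chain from
the iterates of a separate trial chain. They prove that the main chain is
ergodic, and satisfies the strong law for bounded functions, if its kernels
satisfy the Doeblin condition
\begin{equation}\label{eq:doeblin}
p_n(x,dz)\ge\beta\,\Pi(dz)\quad\text{for all $x$ and $n$},
\end{equation}
with $0<\beta<1$. Their Adaptive Correlated Metropolis-Hastings (ACMH)
sampler obtains \eqref{eq:doeblin} by including in each proposal a fixed
density $g_0$ for which $\pi/g_0$ is bounded, $\pi$ being the target density.
Following Hesterberg (1995), we call such a component defensive. A bound on
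$\pi/g_0$ can be hard to establish. Another common safeguard, a fixed random
walk component (Roberts and Rosenthal, 2009), does not give
\eqref{eq:doeblin} for a target with unbounded support. It is therefore
natural to ask exactly what a given defensive component guarantees.

Our first and main contribution, Theorem~\ref{thm:exact} in
Section~\ref{sec:framework}, answers this question. We replace $\beta\Pi$ in
\eqref{eq:doeblin} by any reversible kernel $K$, and impose the inequality
only at odd $n$. For each integrable $h$ we define a number $\Gamma(h)$ from
the Dirichlet form of $K$. The upper limit of the sample averages of $h$ never
exceeds $\Gamma(h)$, and some sequence of kernels attains it.

The second contribution is a simple criterion for whole classes of functions.
An irreducible $K$ guarantees the strong law for all bounded functions if and
only if every function with finite expected squared jump under $K$ has a
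finite logarithmic moment. It guarantees the strong law for all integrable
functions if and only if it satisfies a Poincar\'e inequality.

The third contribution, in Section~\ref{sec:MH}, is to make these criteria
explicit for Metropolis-Hastings samplers. With an independent defensive
density $g_0$, the exact condition for bounded functions is
$\int\pi\log(\pi/g_0)<\infty$. Essential boundedness of $\pi/g_0$ turns out
to be the exact condition for integrable functions. We also treat random walk
components and the ACMH sampler itself.

Section~\ref{sec:tools} develops the tools behind the main theorem, and
Section~\ref{sec:applications} gives examples.

Holden et al.\ (2009) prove ergodicity of an adaptive independence sampler
without Diminishing Adaptation, under a Doeblin condition whose constant may
vary with time. Laitinen and Vihola (2024, Section 7) treat external
adaptation under a uniform Dobrushin-Doeblin condition. Lau and Yano (2026)
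prove a strong law for bounded functions of an inhomogeneous chain. They do
not need a common invariant distribution, but they assume simultaneous
geometric drift and minorization. These are all sufficient conditions, and
they do not cover the samplers that contain a fixed $g_0$ when $\pi/g_0$ is
not essentially bounded. Even the non-adaptive independence sampler is then
not geometrically ergodic (Mengersen and Tweedie, 1996).

Berbee (1987) and Rio (1995) prove sharp strong laws in terms of mixing
coefficients $\alpha_n$. For bounded variables the condition has the form
$\sum\alpha_n/n<\infty$, and the logarithms in our criteria have the same
origin. Such conditions involve $h$ only through its distribution.
Section~\ref{sec:applications} gives two functions with the same distribution
for which our question has opposite answers.

For homogeneous chains, Andrieu et al.\ (2022) obtain subgeometric rates by
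comparing Dirichlet forms, and Deligiannidis et al.\ (2024) study the
independence sampler with unbounded weights. Saloff-Coste and Z\'u\~niga
(2007) use $L^2$ methods for inhomogeneous chains with a common invariant
distribution. Chatterjee and Diaconis (2018) show that the Kullback-Leibler
divergence governs the sample size needed for importance sampling.

\section{The adaptive sampling framework}\label{sec:framework}

\subsection{Two-chain sampling with a defensive kernel}

Let $\Pi$ be a probability measure on a measurable space $(E,\mathcal E)$.
All functions are measurable and real valued, and $\Pi(f)=\int f\,d\Pi$. A
\emph{schedule} is a sequence $(p_n)_{n\ge1}$ of Markov kernels with
$\Pi p_n=\Pi$. We write $\P_\mu$ for the law of the chain with $x_0\sim\mu$
and $x_n\sim p_n(x_{n-1},\cdot)$, and put
\[
\mu_n=\mu p_1\cdots p_n,\qquad S_n(h)=\sum_{i=0}^{n-1}h(x_i).
\]
In two-chain sampling the trial chain selects the kernels and receives no
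information from the main chain. Conditionally on the whole trial chain, the
main chain therefore follows a schedule. We assume nothing about the trial
chain.

\begin{definition}[Defensive kernel]
A kernel $K$ is \emph{defensive} if $K(x,E)\le\beta$ for all $x$ and some
$\beta<1$, and the measure $Q(dx,dz)=\Pi(dx)K(x,dz)$ is symmetric. A schedule
is \emph{admissible} for $K$ if
\begin{equation}\label{eq:admissible}
p_n(x,dz)\ge K(x,dz)\quad\text{for all $x$ and all odd $n$}.
\end{equation}
We call $K$ \emph{irreducible} if $\sum_{m\ge1}K^m(x,A)>0$ for all $x$
whenever $\Pi(A)>0$.
\end{definition}

A defensive kernel $K$ is fixed from now on. Condition \eqref{eq:doeblin}
implies \eqref{eq:admissible} with $K=\beta\Pi$. The kernels $p_n$ need not
be reversible. Let $\bar K(x,\cdot)=K(x,\cdot)+\{1-K(x,E)\}\delta_x$ be the
Markov kernel that completes $K$ by holding. The Dirichlet form of $K$ is
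\[
D(f)=\frac12\int\{f(x)-f(z)\}^2\,Q(dx,dz)\in[0,\infty].
\]
It is defined for every $f$, integrable or not.

Invariance says nothing about $p_n$ on a null set, so the initial
distribution needs a mild restriction. We call $\mu$ \emph{regular} for a
schedule if the mass of the $\Pi$-singular part of $\mu_n$ tends to zero.
Every $\mu\ll\Pi$ is regular.

\begin{definition}[Guaranteed strong law]
The kernel $K$ \emph{guarantees the strong law} for $h\in L^1(\Pi)$ if
$S_n(h)/n\to\Pi(h)$, $\P_\mu$-almost surely, for every admissible schedule
and every regular $\mu$.
\end{definition}

\subsection{Convergence results}

All proofs are given in the Appendix. The first result is elementary. It
describes the regular initial distributions and shows that ergodicity needs
no quantitative assumption. We use
$\|\mu-\Pi\|_\TV=\sup_A|\mu(A)-\Pi(A)|$.

\begin{theorem}[Ergodicity]\label{thm:ergodic}
Consider an admissible schedule.
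\begin{itemize}
\item[(i)] If $K^2$ is irreducible, then $\|\mu_n-\Pi\|_\TV\to0$ if and only
if $\mu$ is regular.
\item[(ii)] Suppose that $K(x,\cdot)\ll\Pi$ and $K(x,E)>0$ for all $x$. Then
$\delta_x$ is regular for $\Pi$-almost every $x$. It is regular for every $x$
if, in addition, either $\inf_xK(x,E)>0$, or each $p_n(x,\cdot)$ is a
multiple of $\delta_x$ plus a measure that is absolutely continuous with
respect to $\Pi$.
\end{itemize}
\end{theorem}

For $u\in L^1(\Pi)$ and $k\ge0$, let $u_k=\max\{-2^k,\min(u,2^k)\}$ and define
\begin{equation}\label{eq:J}
J_k(u)=\sup_{0\le f\le1}\big\{\Pi(u_kf)-2^kD(f)\big\},\qquad
J(u)=\sum_{k=0}^\infty J_k(u).
\end{equation}
One may think of $f$ as the smoothed indicator of a set that $K$ rarely leaves
in $2^k$ steps. Each $J_k(u)$ is nonnegative and is nondecreasing in $u$. Put
\begin{equation}\label{eq:Gamma}
\Gamma(h)=\inf\{a\in\R:\ J(h-a)<\infty\},
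\end{equation}
with $\inf\emptyset=\infty$. Taking $f=1$ shows that $\Gamma(h)\ge\Pi(h)$.

\begin{theorem}[Exact strong law]\label{thm:exact}
Let $K$ be any defensive kernel and let $h\in L^1(\Pi)$.
\begin{itemize}
\item[(i)] For every admissible schedule and every regular $\mu$,
\[
\limsup_{n\to\infty}\frac{S_n(h)}n\le\Gamma(h)\quad\P_\mu\text{-almost surely}.
\]
\item[(ii)] There is a schedule for which equality holds $\P_\mu$-almost
surely for every $\mu$. Its kernels are reversible, $p_n\ge K$ for all $n$,
and
\[
\sup_x\|p_n(x,\cdot)-\bar K(x,\cdot)\|_\TV\to0,\qquad
\sup_\mu\|\mu_n-\Pi\|_\TV\to0.
\]
\end{itemize}
Hence $K$ guarantees the strong law for $h$ if and only if
$\Gamma(h)=\Pi(h)=-\Gamma(-h)$.
\end{theorem}

By Part (ii), the criterion is unchanged if we restrict attention to
schedules that satisfy Diminishing Adaptation and converge to the target
uniformly in the starting point.

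For $V\ge0$ write
\[
\Lambda(V,F)=\int V\log\Big(1+\frac{F^2}V\Big)d\Pi,
\]
where the integrand is zero when $V=0$. The integrand is nondecreasing in $V$
and is at most $F^2$.

\begin{theorem}[Classes of functions]\label{thm:classes}
Suppose that $K$ is irreducible.
\begin{itemize}
\item[(i)] Let $V\ge1$ be integrable. Then $K$ guarantees the strong law for
all $h$ with $|h|\le V$ if and only if $\Lambda(V,F)<\infty$ for every $F$
with $D(F)<\infty$.
\item[(ii)] $K$ guarantees the strong law for all bounded $h$ if and only if
\[
D(F)<\infty\quad\Longrightarrow\quad\int\log(1+|F|)\,d\Pi<\infty.
\]
If this fails, there are sets $A$ of arbitrarily small probability with
$\Gamma(1_A)=1$.
\item[(iii)] $K$ guarantees the strong law for all $h\in L^1(\Pi)$ if and
only if there is $c<\infty$ such that $\Var_\Pi(f)\le cD(f)$ for all bounded
$f$.
\end{itemize}
\end{theorem}

The next corollary gives two ways to work with $\Gamma$ in practice. Neither
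assumes irreducibility.

\begin{corollary}\label{cor:criteria}
\begin{itemize}
\item[(i)] For bounded $h$, let
$I_a(t)=\sup\{\int_A(h-a)\,d\Pi:\ Q(A\times A^c)\le t\}$. Then
\[
\Gamma(h)=\inf\Big\{a:\ \int_0^1I_a(t)\,\frac{dt}t<\infty\Big\}.
\]
\item[(ii)] Suppose that a function $W\ge1$, a probability measure $\lambda$
and a constant $c$ satisfy
\begin{equation}\label{eq:weighted}
\int\frac{\{f-\lambda(f)\}^2}W\,d\Pi\le cD(f)\quad\text{for all bounded $f$}.
\end{equation}
Then, for every $h\in L^1(\Pi)$,
\[
\Gamma(h)\le\inf\Big\{a>\Pi(h):\ \int(h-a)^+\log W\,d\Pi<\infty\Big\}.
\]
\end{itemize}
\end{corollary}

The kernel $K=\beta\Pi$ satisfies \eqref{eq:weighted} with $W=1$, and every
starting point is regular by Theorem~\ref{thm:ergodic}(ii). This recovers the
strong law of Tran et al.\ (2013), now for all integrable functions.

\section{Reversible defensive kernels}\label{sec:tools}

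Both parts of Theorem~\ref{thm:exact} come from one decomposition of
$u=h-a$ at each time scale $2^k$. Section~\ref{sub:theory} shows that one
piece is negligible under every admissible schedule.
Section~\ref{sub:worst} constructs a schedule that exploits the other piece.

\subsection{Some theory for admissible schedules}\label{sub:theory}

For bounded $f$ let $Lf(x)=\int\{f(x)-f(z)\}K(x,dz)$. Symmetry of $Q$ gives,
for bounded $f$ and $\psi$,
\begin{equation}\label{eq:green}
\Pi(\psi Lf)=\frac12\int\{f(x)-f(z)\}\{\psi(x)-\psi(z)\}\,Q(dx,dz).
\end{equation}

\begin{lemma}[Maximal inequality]\label{lem:maximal}
For every admissible schedule, every bounded $f$ and every $N\ge1$,
\[
\E_\Pi\max_{n\le N}S_n(Lf)^2\le72\,N\,D(f).
\]
\end{lemma}

For homogeneous reversible chains, inequalities of this type go back to
Kipnis and Varadhan (1986). Our proof uses the forward-backward martingale
decomposition of Lyons and Zheng (1988); see Longla et al.\ (2012) for
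discrete time. We apply it only to the part of each transition that is due to
$K$, which is why the bound does not depend on the schedule.

The maximization in \eqref{eq:J} is an obstacle problem, and Part (i) below is
the usual complementarity condition for such problems.

\begin{lemma}[Decomposition at scale $2^k$]\label{lem:decomposition}
Let $u\in L^1(\Pi)$. The supremum in \eqref{eq:J} is attained at some
$f_k:E\to[0,1]$. Put $b_k=u_k-2^{k+1}Lf_k$. Then
\begin{itemize}
\item[(i)] $b_kf_k=b_k^+\le2^k$, $\Pi$-almost everywhere;
\item[(ii)] $\sum_k2^kD(f_k)<\infty$;
\item[(iii)] $J(u)<\infty$ if and only if $\sum_k\Pi(b_k^+)<\infty$. Also,
$\Pi(b_k^+)\le\Pi(|u|)$.
\end{itemize}
\end{lemma}

Part (ii) holds whether or not $J(u)$ is finite. The following approximation
can therefore be used for both the upper and the lower bound.

\begin{lemma}[Approximation of the sums]\label{lem:approx}
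For every admissible schedule and every integer $M\ge1$,
\[
2^{-k}\max_{n\le M2^k}|S_n(u)-S_n(b_k)|\to0\quad\P_\Pi\text{-almost surely}.
\]
\end{lemma}

\subsection{Constructing the worst schedule}\label{sub:worst}

For a function $r$ with $0<r\le1-\beta$, let $\nu_r(dz)=r(z)\Pi(dz)/\Pi(r)$
and
\begin{equation}\label{eq:Pr}
P_r(x,dz)=K(x,dz)+r(x)\nu_r(dz)+\{1-K(x,E)-r(x)\}\delta_x(dz).
\end{equation}
This is a reversible Markov kernel that dominates $K$. Its second term is a
regeneration in the sense of Athreya and Ney (1978). At time scale $2^k$ we
take $r$ proportional to $2^{-k}(1+b_k^+)$. The chain then restarts as often
as it can while still having time to accumulate a sum of order $2^k$.

\begin{lemma}[An unfavourable schedule]\label{lem:worst}
Let $u\in L^1(\Pi)$ satisfy $J(u)=\infty$, and let $\gamma>0$. There is a
schedule of kernels of the form \eqref{eq:Pr}, each with $r\le\gamma$, such
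that $p_n\ge\kappa_n\Pi$ for constants $\kappa_n>0$ with
$\sum_n\kappa_n=\infty$, and
\[
\limsup_{n\to\infty}\frac{S_n(u)}n\ge-\gamma\quad\P_\Pi\text{-almost surely}.
\]
\end{lemma}

\section{Metropolis-Hastings samplers with a defensive proposal}\label{sec:MH}

Let $\Pi$ have density $\pi$ with respect to a $\sigma$-finite measure $dz$,
and take $E=\{\pi>0\}$. Proposals outside $E$ are rejected. Suppose that the
proposal densities satisfy $q_n(z|x)\ge\epsilon q_0(z|x)$ for a fixed
proposal density $q_0$ and some $0<\epsilon<1$. The Metropolis-Hastings
kernels then dominate the defensive kernel
\begin{equation}\label{eq:KMH}
K(x,dz)=\epsilon\min\Big\{q_0(z|x),\frac{\pi(z)q_0(x|z)}{\pi(x)}\Big\}dz,
\end{equation}
for which we take $\beta=\epsilon$. In both cases below $K^2$ is irreducible
and $K(x,E)>0$. By Theorem~\ref{thm:ergodic}, every starting point of such a
sampler is regular, and the sampler converges from it in total variation.

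The worst schedule is also a Metropolis-Hastings sampler with defensive
proposal $q_0$, provided we allow the current state to be proposed. Indeed,
since $\Pi(dx)r(x)\nu_r(dz)$ is symmetric, \eqref{eq:Pr} is the
Metropolis-Hastings kernel for the proposal
$\epsilon q_0(z|x)dz+r(x)\nu_r(dz)+\{1-\epsilon-r(x)\}\delta_x(dz)$.

\subsection{Independent defensive proposals}

\begin{theorem}[Independent component]\label{thm:independent}
Let $K$ be given by \eqref{eq:KMH} with $q_0(z|x)=g_0(z)$, where $g_0>0$ on
$E$, and put $w=\pi/g_0$. For every $h\in L^1(\Pi)$,
\begin{equation}\label{eq:Gamma independent}
\Gamma(h)=\inf\Big\{a>\Pi(h):\ \int(h-a)^+\log^+w\,d\Pi<\infty\Big\}.
\end{equation}
In particular, $K$ guarantees the strong law
\begin{itemize}
\item[(i)] for a given $h$ if and only if
\begin{equation}\label{eq:hlogw}
\int\big(|h-\Pi(h)|-\gamma\big)^+\log^+w\,d\Pi<\infty
\quad\text{for every }\gamma>0;
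\end{equation}
\item[(ii)] for all bounded $h$ if and only if $\int\log w\,d\Pi<\infty$;
\item[(iii)] for all integrable $h$ if and only if $w$ is essentially bounded.
\end{itemize}
\end{theorem}

Only the defensive component is independent here. The remainder of the
proposal may depend on the current state in any way.

\subsection{Random walk defensive proposals}

\begin{theorem}[Random walk component]\label{thm:walk}
Let $\pi>0$ be a Lebesgue density on $\R^d$. Let $K$ be given by
\eqref{eq:KMH} with $q_0(z|x)=\varphi(z-x)$, where $\varphi$ is a symmetric
density that is bounded away from zero near the origin. Let $R\ge1$ be a
function such that $\pi(z)\ge\pi(x)/R(x)$ whenever $z$ lies on a segment
joining $x$ to a point of the unit ball.
\begin{itemize}
\item[(i)] $K$ guarantees the strong law for every $h$ such that
\[
\int\{1+|h(x)|\}\log\{(2+|x|)R(x)\}\,\Pi(dx)<\infty.
\]
\item[(ii)] Suppose that $\Pi(\log R)<\infty$ and that $\varphi$ has finite
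variance. Then $K$ guarantees the strong law for all bounded $h$ if and only
if $\int\log(1+|x|)\,\Pi(dx)<\infty$.
\end{itemize}
\end{theorem}

\subsection{Convergence of the ACMH sampler}

We need only the following features of the ACMH sampler (Tran et al., 2013,
Section 4.4). At iteration $n$ the trial chain supplies a density
$q_n^*\ge\beta_0g_0$, where $\beta_0>0$. With probability $\omega_n$, which
they denote by $\delta_n$, the proposal is drawn from $q_n^*$. Otherwise it is
drawn from a kernel that is reversible with respect to $q_n^*$. It is accepted
with probability $\min\{1,\pi(z)q_n^*(x)/(\pi(x)q_n^*(z))\}$. When $n$ is a
multiple of $\iota_{RW}$, a $\Pi$-invariant random walk step follows. Their
implementation has $\omega_n\ge1/10$ and $\iota_{RW}=10$. The composite steps
need not dominate $K$, which is why \eqref{eq:admissible} is imposed only at
odd times.

\begin{corollary}\label{cor:ACMH}
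Suppose that $g_0>0$ on $E$, $\inf_n\omega_n>0$ and $\iota_{RW}$ is even. For
every realization of the trial chain, the following hold from every initial
density and from $\Pi$-almost every starting point. The main chain converges
to $\Pi$ in total variation, and it satisfies the strong law for every
integrable $h$ obeying \eqref{eq:hlogw}. If $\pi/g_0$ is bounded, this covers
all integrable $h$ and all starting points.
\end{corollary}

\section{Applications}\label{sec:applications}

\paradot{A $t$ target with a normal defensive density}
Let $\Pi$ be a multivariate $t$ distribution with $m$ degrees of freedom, and
let $g_0$ be a normal density. Then $\pi/g_0$ is unbounded, and $\log w(x)$ is
of exact order $|x|^2$ at infinity. By Theorem~\ref{thm:independent}, the
strong law is guaranteed for all bounded functions if and only if $m>2$. For
$h(x)=|x|^s$ with $0<s<m$, it is guaranteed if $s<m-2$, and
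$\Gamma(h)=\infty$ otherwise.

Now take the standard Cauchy target on $\R$, and let
\[
h_1(x)=\text{sign}(x)1_{\{|x|\le1\}},\qquad
h_2(x)=\text{sign}(x)1_{\{|x|>1\}}.
\]
These functions have the same distribution under $\Pi$, with mean zero. The
strong law is guaranteed for $h_1$, whereas $\Gamma(h_2)=1$.

\paradot{Mixture and banana-shaped targets}
A positive, bounded, continuous and quasi-concave density satisfies
$\pi(z)\ge\min\{\pi(x),\pi(y)\}$ on the segment from $x$ to $y$, so it admits
a constant $R$ in Theorem~\ref{thm:walk}. This property passes to finite
mixtures, including mixtures of $t$ or skew normal densities. For the
banana-shaped target used by Tran et al.\ (2013), $\log\pi$ is a polynomial of
degree four, so we may take $\log R(x)=c(1+|x|^4)$. That target and their skew
normal mixture have moments of all orders. By H\"older's inequality, a fixed
Gaussian random walk component therefore guarantees the strong law on both
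targets for every $h\in L^p(\Pi)$ with $p>1$. No heavy-tailed component is
needed.

In contrast, if $\pi(x)\propto(2+|x|)^{-d}\{\log(2+|x|)\}^{-2}$, the same
component does not guarantee the strong law even for indicator functions.

\section{Discussion}

This article identifies the exact protection that a fixed reversible kernel
gives against arbitrary adaptation by a trial chain. For bounded functions the
requirement is logarithmic, and so is much weaker than the Doeblin condition.

The necessity statements concern the class of all admissible schedules. We do
not claim that a particular fitting rule, such as the one in the ACMH sampler,
produces the worst schedule, so Corollary~\ref{cor:ACMH} gives only a
sufficient condition. We have not treated rates of convergence, non-reversible
defensive kernels, or feedback from the main chain to the trial chain.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
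\item Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2022). Comparison of
Markov chains via weak Poincar\'e inequalities with application to
pseudo-marginal MCMC. \emph{Ann. Statist.}, 50:3592--3618.
\item Atchad\'e, Y. and Fort, G. (2010). Limit theorems for some adaptive MCMC
algorithms with subgeometric kernels. \emph{Bernoulli}, 16:116--154.
\item Athreya, K. B. and Ney, P. (1978). A new approach to the limit theory of
recurrent Markov chains. \emph{Trans. Amer. Math. Soc.}, 245:493--501.
\item Bakry, D., Coulhon, T., Ledoux, M. and Saloff-Coste, L. (1995). Sobolev
inequalities in disguise. \emph{Indiana Univ. Math. J.}, 44:1033--1074.
\item Berbee, H. (1987). Convergence rates in the strong law for bounded
mixing sequences. \emph{Probab. Theory Related Fields}, 74:255--270.
\item Chatterjee, S. and Diaconis, P. (2018). The sample size required in
importance sampling. \emph{Ann. Appl. Probab.}, 28:1099--1135.
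\item Deligiannidis, G., Jacob, P. E., Khribch, E. M. and Wang, G. (2024). On
importance sampling and independent Metropolis-Hastings with an unbounded
weight function. arXiv:2411.09514.
\item Diaconis, P. and Stroock, D. (1991). Geometric bounds for eigenvalues of
Markov chains. \emph{Ann. Appl. Probab.}, 1:36--61.
\item Fort, G., Moulines, E. and Priouret, P. (2011). Convergence of adaptive
and interacting Markov chain Monte Carlo algorithms. \emph{Ann. Statist.},
39:3262--3289.
\item Hesterberg, T. (1995). Weighted average importance sampling and
defensive mixture distributions. \emph{Technometrics}, 37:185--194.
\item Holden, L., Hauge, R. and Holden, M. (2009). Adaptive independent
Metropolis-Hastings. \emph{Ann. Appl. Probab.}, 19:395--413.
\item Kipnis, C. and Varadhan, S. R. S. (1986). Central limit theorem for
additive functionals of reversible Markov processes and applications to simple
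exclusions. \emph{Comm. Math. Phys.}, 104:1--19.
\item Kochen, S. and Stone, C. (1964). A note on the Borel-Cantelli lemma.
\emph{Illinois J. Math.}, 8:248--251.
\item Laitinen, P. and Vihola, M. (2024). An invitation to adaptive Markov
chain Monte Carlo convergence theory. arXiv:2408.14903.
\item Lau, A. and Yano, K. (2026). The law of large numbers for
time-inhomogeneous Markov chains under general conditions. arXiv:2603.17422.
\item Lawler, G. F. and Sokal, A. D. (1988). Bounds on the $L^2$ spectrum for
Markov chains and Markov processes: a generalization of Cheeger's inequality.
\emph{Trans. Amer. Math. Soc.}, 309:557--580.
\item Longla, M., Peligrad, C. and Peligrad, M. (2012). On functional CLT for
reversible Markov chains with nonlinear growth of the variance.
arXiv:1112.2751.
\item Lyons, T. J. and Zheng, W. (1988). A crossing estimate for the canonical
process on a Dirichlet space and a tightness result. \emph{Ast\'erisque},
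157--158:249--271.
\item Mengersen, K. L. and Tweedie, R. L. (1996). Rates of convergence of the
Hastings and Metropolis algorithms. \emph{Ann. Statist.}, 24:101--121.
\item Rio, E. (1995). A maximal inequality and dependent
Marcinkiewicz-Zygmund strong laws. \emph{Ann. Probab.}, 23:918--937.
\item Roberts, G. O. and Rosenthal, J. S. (2007). Coupling and ergodicity of
adaptive Markov chain Monte Carlo algorithms. \emph{J. Appl. Probab.},
44:458--475.
\item Roberts, G. O. and Rosenthal, J. S. (2009). Examples of adaptive MCMC.
\emph{J. Comput. Graph. Statist.}, 18:349--367.
\item Saloff-Coste, L. and Z\'u\~niga, J. (2007). Convergence of some time
inhomogeneous Markov chains via spectral techniques. \emph{Stochastic Process.
Appl.}, 117:961--979.
\item Tran, M.-N., Pitt, M. K. and Kohn, R. (2013). Adaptive
Metropolis-Hastings sampling using reversible dependent mixture proposals.
arXiv:1305.2634.
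\end{list}

\section*{Appendix}

The proofs follow the order of the statements. Those of
Lemmas~\ref{lem:maximal}--\ref{lem:worst} use none of the theorems or
corollaries. We begin with two auxiliary facts.

\begin{lemma}\label{lem:irreducible}
Suppose that $K$ is irreducible and $\sum_jD(\psi_j)<\infty$. There is a
point $z_0$ such that $F=[\sum_j\{\psi_j-\psi_j(z_0)\}^2]^{1/2}$ is finite
$\Pi$-almost everywhere. If we set $F=0$ on the exceptional set, then
$D(F)<\infty$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:irreducible}]
Symmetry of $Q$ gives $\Pi K\le\Pi$. Hence, under the measure
$\Pi(dy_0)K(y_0,dy_1)\cdots K(y_{m-1},dy_m)$, each pair $(y_{i-1},y_i)$ has
marginal at most $Q$. By Minkowski's inequality,
\[
\sum_j\int\{\psi_j(x)-\psi_j(z)\}^2\,\Pi(dz)K^m(z,dx)
\le2m^2\sum_jD(\psi_j)<\infty.
\]
So, for $\Pi$-almost every $z_0$, the set $\{F=\infty\}$ is null for all the
measures $K^m(z_0,\cdot)$. By irreducibility it is $\Pi$-null. The triangle
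inequality in $\ell^2$ gives $D(F)\le\sum_jD(\psi_j)$.
\end{proof}

\begin{lemma}\label{lem:tail}
Fix a schedule and let $A$ be a tail event of the chain.
\begin{itemize}
\item[(i)] If $\P_\Pi(A)=0$ and $\mu$ is regular, then $\P_\mu(A)=0$.
\item[(ii)] If $p_n\ge\kappa_n\Pi$ with $\kappa_n\ge0$ and
$\sum\kappa_n=\infty$, then $\sup_\mu\|\mu_n-\Pi\|_\TV\to0$, and
$\P_\mu(A)=\P_\Pi(A)\in\{0,1\}$ for every $\mu$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
Let $\phi_n(x)$ be the probability of $A$ for the chain started from $x$ at
time $n$. Then $\P_\mu(A)=\mu_n(\phi_n)$ and $\P_\Pi(A)=\Pi(\phi_n)$. In Part
(i), $\mu_n(\phi_n)$ is at most the singular mass of $\mu_n$, which tends to
zero. In Part (ii), the usual Doeblin argument gives, for each $l$,
\[
\sup_x\|p_{l+1}\cdots p_n(x,\cdot)-\Pi\|_\TV
\le\prod_{i=l+1}^n(1-\kappa_i)\to0.
\]
Hence $\P_\mu(A\mid x_0,\dots,x_l)=\P_\Pi(A)$ for all $l$, and L\'evy's
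zero-one law applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ergodic}]
(i) Convergence clearly implies regularity. Conversely, if $\mu$ is regular
then, for large $l$, $\mu_l$ is as close as we wish in total variation to a
distribution with a bounded density with respect to $\Pi$. Markov kernels
contract total variation, so we may assume that $\mu_l$ itself has such a
density. For $n\ge l$ write $d\mu_n/d\Pi=1+\psi_n$. The $\psi_n$ are uniformly
bounded, have mean zero, and satisfy
$\psi_n(x_n)=\E_\Pi[\psi_{n-1}(x_{n-1})\mid x_n]$ for $n>l$. Thus
$\Pi(\psi_n^2)$ is nonincreasing and, for odd $n>l$,
\[
\Pi(\psi_{n-1}^2)-\Pi(\psi_n^2)
=\E_\Pi\{\psi_{n-1}(x_{n-1})-\psi_n(x_n)\}^2
\ge\int\{\psi_{n-1}(x)-\psi_n(z)\}^2\,Q(dx,dz).
\]
The left side tends to zero. Under $\Pi(dx)K(x,dz)K(z,dx')$, both $(x,z)$ and
$(x',z)$ have marginal at most $Q$. So the Dirichlet form of $K^2$, evaluated
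at $\psi_{n-1}$, tends to zero along odd $n$. Apply
Lemma~\ref{lem:irreducible} to the defensive kernel $K^2$ and to a subsequence
along which these values are summable. Along that subsequence
$\psi_{n-1}-\psi_{n-1}(z_0)\to0$ almost everywhere, so
$\Var_\Pi(\psi_{n-1})\to0$ by bounded convergence. By monotonicity
$\Pi(\psi_n^2)\to0$, which proves (i).

(ii) Let $\tilde p_n=p_n-K$ for odd $n$ and $\tilde p_n=p_n$ for even $n$.
Since $K(x,\cdot)\ll\Pi$ and invariant kernels preserve absolute continuity,
the singular mass at time $n$ of the chain started at $x$ is at most
$s_n(x)=\tilde p_1\cdots\tilde p_n(x,E)$. This is nonincreasing in $n$, and it
tends to zero if $\inf_xK(x,E)>0$. In general, let
$\lambda_n=\Pi\tilde p_1\cdots\tilde p_n\le\Pi$. For odd $n$ we have
$\lambda_{n-1}(E)-\lambda_n(E)=\int K(x,E)\lambda_{n-1}(dx)$, so for $t>0$
\[
\lambda_{n-1}(E)\le\Pi\{x:K(x,E)\le t\}+\{\lambda_{n-1}(E)-\lambda_n(E)\}/t.
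\]
Letting $n\to\infty$ and then $t\to0$ gives $\Pi(s_n)=\lambda_n(E)\to0$. Hence
$s_n\to0$ almost everywhere.

In the last case, we may assume that $x$ lies in a $\Pi$-null set, since
otherwise $\delta_x\ll\Pi$. The singular mass at time $n$ is then the product
of the coefficients of $\delta_x$ in $p_1(x,\cdot),\dots,p_n(x,\cdot)$. At odd
times the coefficient is at most $1-K(x,E)<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
(i) Let $u=h-a$ with $J(u)<\infty$. By Lemma~\ref{lem:decomposition}(iii),
\[
\E_\Pi\sum_k2^{-k}S_{2^k}(b_k^+)=\sum_k\Pi(b_k^+)<\infty,
\]
so $S_{2^k}(b_k^+)=o(2^k)$, $\P_\Pi$-almost surely. Lemma~\ref{lem:approx}
gives
\[
\max_{2^{k-1}<n\le2^k}S_n(u)\le S_{2^k}(b_k^+)+o(2^k)=o(2^k).
\]
Thus $\limsup S_n(h)/n\le a$, $\P_\Pi$-almost surely. This is a tail event, so
by Lemma~\ref{lem:tail}(i) it has probability one for every regular $\mu$. Let
$a$ decrease to $\Gamma(h)$ along a sequence.

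(ii) Choose real numbers $a_j<\Gamma(h)$ increasing to $\Gamma(h)$. Then
$J(h-a_j)=\infty$. Call the schedule that Lemma~\ref{lem:worst} provides for
$u=h-a_j$ and $\gamma=1/j$ the $j$th schedule. We choose
$0=n_0<n_1<\cdots$ inductively and, for $n_{j-1}<n\le n_j$, take $p_n$ and
$\kappa_n$ from the $j$th schedule.

Suppose that $n_{j-1}$ has been chosen, and that the $j$th schedule were used
at all later times. Under $\P_\Pi$ we have $x_{n_{j-1}}\sim\Pi$, so
$(x_n)_{n\ge n_{j-1}}$ would have the same law as under the $j$th schedule.
Hence $\limsup S_n(h)/n\ge a_j-1/j$ almost surely. We can therefore choose
$n_j$ so large that
\[
\P_\Pi\Big(\max_{n_{j-1}<n\le n_j}\frac{S_n(h)}n\ge a_j-\frac2j\Big)
\ge1-2^{-j}
\quad\text{and}\quad\sum_{n_{j-1}<n\le n_j}\kappa_n\ge1.
\]
Later choices do not affect these inequalities. By the Borel-Cantelli lemma
and Part (i), $\limsup S_n(h)/n=\Gamma(h)$, $\P_\Pi$-almost surely.
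Lemma~\ref{lem:tail}(ii) extends this to every $\mu$ and gives the uniform
convergence of $\mu_n$. Finally,
$\|P_r(x,\cdot)-\bar K(x,\cdot)\|_\TV\le r(x)\le1/j$ on the $j$th block.

The last assertion of the theorem follows by applying (i) and (ii) to $h$ and
to $-h$.
\end{proof}

The next lemma relates $J$ to $\Lambda$. Its second part uses the dyadic
truncation familiar from Sobolev inequalities; see Bakry et al.\ (1995).

\begin{lemma}\label{lem:tests}
Let $u\in L^1(\Pi)$, and let $f_k$ be as in Lemma~\ref{lem:decomposition}.
\begin{itemize}
\item[(i)] Suppose that $\Pi(u)<0$. Suppose also that, for some constants
$c_k\in[0,1]$, the function $F=\{\sum_k2^k(f_k-c_k)^2\}^{1/2}$ is finite
almost everywhere and $\Lambda(|u|,F)<\infty$. Then $J(u)<\infty$.
\item[(ii)] Suppose that $F\ge0$ is any function with $D(F)<\infty$ and
$\Lambda(u^+,F)=\infty$, and that $u\ge0$ on $\{F>t\}$ for some $t\ge0$. Then
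$J(u)=\infty$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:tests}]
(i) For large $k$ we have $\Pi(u_k)\le0$, and so
\[
J_k(u)\le\Pi(u_kf_k)\le\Pi\big(u_k(f_k-c_k)\big)
\le\Pi\big(|u_k|\min(1,2^{-k/2}F)\big).
\]
Sum the last integrand over $k$ at a point where $y=|u|>0$. The indices with
$2^k<y$ contribute at most $2y$. Those with $y\le2^k\le F^2$ contribute at
most $y\{1+\log_2(1+F^2/y)\}$. Those with $2^k>F^2$ contribute at most
$y/(1-2^{-1/2})$. The total is integrable.

(ii) Let $\psi_k=\min\{1,(2^{-k/2}F-1)^+\}$. Then
$2^{k/2}|\psi_k(x)-\psi_k(z)|$ is the length of the part of the interval
$(2^{k/2},2^{k/2+1})$ that lies between $F(x)$ and $F(z)$. No point is in more
than two of these intervals, so $\sum_k2^kD(\psi_k)\le2D(F)$. Fix $k_0$ with
$2^{k_0}\ge t^2$. For $k\ge k_0$ we have $u\ge0$ wherever $\psi_k>0$, and
hence
\[
J_k(u)\ge\Pi\big(u^+1_{\{u\le2^k\le F^2/4\}}\big)-2^kD(\psi_k).
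\]
At a point where $y=u^+>0$, the number of $k\ge k_0$ with $y\le2^k\le F^2/4$
is at least
\[
\log_2(1+F^2/y)-\log_2^+(2^{k_0}/y)-4.
\]
Since $y\log_2^+(2^{k_0}/y)$ is bounded and $u$ is integrable, summing over
$k$ gives $J(u)=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:classes}]
(i) Suppose that the condition holds. Let $|h|\le V$, $a>\Pi(h)$ and $u=h-a$.
By Lemma~\ref{lem:decomposition}(ii), we may apply
Lemma~\ref{lem:irreducible} to $\psi_k=2^{k/2}f_k$. It shows that the function
$F$ in Lemma~\ref{lem:tests}(i), with $c_k=f_k(z_0)$, is finite almost
everywhere and has $D(F)<\infty$. As $|u|\le(1+|a|)V$, we get
$\Lambda(|u|,F)\le(1+|a|)\Lambda(V,F)<\infty$. Hence $J(u)<\infty$, and so
$\Gamma(h)=\Pi(h)$. The same argument applies to $-h$.

Conversely, suppose that $D(F)<\infty$ and $\Lambda(V,F)=\infty$. Replacing
$F$ by $|F|$, we may assume that $F\ge0$. Let $h=V1_{\{F>t\}}$ with $t>0$, and
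let $0<a<1$. On $\{F>t\}$ we have $h-a\ge(1-a)V$, so
\[
\Lambda\big((h-a)^+,F\big)\ge(1-a)\{\Lambda(V,F)-t^2\}=\infty.
\]
Lemma~\ref{lem:tests}(ii) gives $J(h-a)=\infty$. Thus $\Gamma(h)\ge1$ for
every $t$, while $\Pi(h)\to0$ as $t\to\infty$.

(ii) Take $V=1$ in (i) and in its proof. We have $\Gamma(1_A)\le1$ because
$J(1_A-1)=0$.

(iii) Suppose that the Poincar\'e inequality holds and $\Pi(u)<0$. With
$c_k=\Pi(f_k)$ in Lemma~\ref{lem:tests}(i),
\[
\Lambda(|u|,F)\le\Pi(F^2)\le c\sum_k2^kD(f_k)<\infty.
\]
So $J(u)<\infty$, and $\Gamma(h)=\Pi(h)$ for all integrable $h$.

If the inequality fails, there are bounded $\psi_j$ with $\Var_\Pi(\psi_j)=1$
and $D(\psi_j)\le2^{-j}$. Lemma~\ref{lem:irreducible} gives $F\ge0$ with
$D(F)<\infty$ and $\Pi(F^2)=\infty$. Choose disjoint sets
$A_j=\{t_{j-1}<F\le t_j\}$, $j\ge1$, such that $m_j=\Pi(F^21_{A_j})\ge e^j$.
The function $V=1+\sum_jF^21_{A_j}/(j^2m_j)$ is integrable, and
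$\Lambda(V,F)\ge\sum_jj^{-2}\log(1+j^2m_j)=\infty$. Now apply (i).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:criteria}]
(i) Let $u=h-a$, and take $k$ so large that $u_k=u$ and $D(f_k)\le2^{-k}$.
Since $D(1_A)=Q(A\times A^c)$, we have $J_k(u)\ge I_a(4^{-k})-2^{-k}$. For an
upper bound we use the level sets $A_s=\{f_k>s\}$, as in the proof of
Cheeger's inequality (Lawler and Sokal, 1988). By the Cauchy-Schwarz
inequality,
\[
\int_0^1Q(A_s\times A_s^c)\,ds=\frac12\int|f_k(x)-f_k(z)|\,Q(dx,dz)\le2^{-k/2}.
\]
So $Q(A_s\times A_s^c)\le2^{-k/4}$ outside a set of $s$ of measure at most
$2^{-k/4}$, and
\[
J_k(u)\le\int_0^1\Pi(u1_{A_s})\,ds\le I_a(2^{-k/4})+2^{-k/4}\Pi(|u|).
\]
The function $I_a$ is nonnegative, bounded and nondecreasing. For any $c>0$,
the series $\sum_kI_a(2^{-ck})$ therefore converges if and only if
$\int_0^1I_a(t)\,dt/t$ does.

(ii) Let $a>\Pi(h)$ satisfy $\Pi((h-a)^+\log W)<\infty$. Put
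$u=(h-a)^+-(h-a)^-1_{\{W\le t\}}$, with $t$ so large that $\Pi(u)<0$. Then
$u\ge h-a$ and $\Pi(|u|\log W)<\infty$. Take $c_k=\lambda(f_k)$ in
Lemma~\ref{lem:tests}(i). By \eqref{eq:weighted} and
Lemma~\ref{lem:decomposition}(ii), $\Pi(F^2/W)<\infty$. Since
$1+s\le W(1+s/W)$ for $s\ge0$,
\[
|u|\log(1+F^2/|u|)\le|u|\log W+F^2/W.
\]
Hence $J(h-a)\le J(u)<\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:maximal}]
We work under $\P_\Pi$. For odd $n$, \eqref{eq:admissible} shows that $Q$ has
a density $\theta_n\in[0,1]$ with respect to the law of $(x_{n-1},x_n)$. Put
\[
Y_n=\theta_n(x_{n-1},x_n)\{f(x_{n-1})-f(x_n)\}.
\]
For bounded $\psi$, the symmetry of $Q$ gives
$\E[Y_n\psi(x_{n-1})]=\Pi(\psi Lf)=-\E[Y_n\psi(x_n)]$. Together with
$\theta_n^2\le\theta_n$, this yields
\[
\E[Y_n\mid x_{n-1}]=Lf(x_{n-1}),\qquad\E[Y_n\mid x_n]=-Lf(x_n),\qquad
\E Y_n^2\le2D(f).
\]
Let $U_n=Y_n-\E[Y_n\mid x_{n-1}]$ and $U_n'=Y_n-\E[Y_n\mid x_n]$. Then
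\[
Lf(x_{n-1})+Lf(x_n)=U_n'-U_n,
\]
and each of $U_n$, $U_n'$ and $Lf(x_{n-1})$ has second moment at most $2D(f)$.
For any $n\le N$,
\[
S_n(Lf)=\sum_{i<n,\ i\text{ odd}}U_i'-\sum_{i<n,\ i\text{ odd}}U_i
+1_{\{n\text{ odd}\}}Lf(x_{n-1}).
\]
Let $m=\lceil N/2\rceil$ and $s=\{2mD(f)\}^{1/2}$. By the Markov property,
$U_1,U_3,\dots,U_{2m-1}$ are martingale differences, and so are
$U_{2m-1}',\dots,U_3',U_1'$ in that order. We bound the $L^2$ norm of the
maximum absolute value of each of the three terms. Doob's inequality gives
$2s$ for the second. The first is the full sum of the $U_i'$ minus a partial
sum taken from the far end, which gives $3s$. For the third, bounding a
maximum of squares by their sum gives $s$. Finally, $(6s)^2\le72ND(f)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:decomposition}]
The functional in \eqref{eq:J} is concave and continuous on $L^2(\Pi)$, and
the set $\{0\le f\le1\}$ is convex and weakly compact. Hence a maximizer $f_k$
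exists. Differentiating in the direction $f-f_k$ and using \eqref{eq:green}
gives $\Pi(b_k(f-f_k))\le0$ whenever $0\le f\le1$. The choice
$f=1_{\{b_k>0\}}$ yields $\Pi(b_k^+)\le\Pi(b_kf_k)$. As $b_kf_k\le b_k^+$
pointwise, the two functions agree almost everywhere. In particular, $f_k=1$
almost everywhere on $\{b_k>0\}$. Where $f_k=1$ we have $Lf_k\ge0$, and hence
$b_k\le u_k$. Thus $b_k^+\le u_k^+$ almost everywhere, which proves (i) and
the last claim in (iii).

For $k\ge1$, use $f_k$ as a competitor in $J_{k-1}(u)$. This gives
\[
J_{k-1}(u)\ge J_k(u)+2^{k-1}D(f_k)-\Pi(|u_k-u_{k-1}|).
\]
Since $\sum_{k\ge1}|u_k-u_{k-1}|\le|u|$ and $J_k(u)\ge0$, summing yields
\[
\sum_{k\ge1}2^{k-1}D(f_k)\le J_0(u)+\Pi(|u|)<\infty,
\]
which proves (ii). Finally, by \eqref{eq:green} and (i),
\[
J_k(u)=\Pi(b_kf_k)+2^{k+1}D(f_k)-2^kD(f_k)=\Pi(b_k^+)+2^kD(f_k),
\]
and (iii) follows from (ii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:approx}]
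Integrability of $u$ gives $\sum_kM2^k\,\Pi\{|u|>2^k\}<\infty$. So, almost
surely, for all large $k$ we have $u(x_i)=u_k(x_i)$ for every $i<M2^k$. Next,
$u_k-b_k=2^{k+1}Lf_k$. By Lemmas~\ref{lem:maximal} and
\ref{lem:decomposition}(ii),
\[
\E_\Pi\sum_k\Big\{2^{-k}\max_{n\le M2^k}|S_n(u_k-b_k)|\Big\}^2
\le288M\sum_k2^kD(f_k)<\infty.
\]
The terms of the series on the left therefore tend to zero almost surely.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:worst}]
\emph{Step 1: the schedule.} Let $C=4\Pi(|u|)$, which is positive because
$J(u)=\infty$. Choose $M=2^m$, with $m$ an integer, and $\eta>0$ such that
\[
M>C+2,\qquad\frac{C+1}{M-C-2}\le\gamma,\qquad\eta M\le\frac14,\qquad
2\eta\le\min(\gamma,1-\beta).
\]
By Lemma~\ref{lem:decomposition}(iii), there is a progression
$\mathcal K=\{k_0,k_0+m,k_0+2m,\dots\}$ with
$\sum_{k\in\mathcal K}\Pi(b_k^+)=\infty$. Put
\[
v_k=1+\min(b_k^+,2^k),\qquad r_k=\eta2^{-k}v_k.
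\]
Then $1\le v_k\le2^{k+1}$ and $\eta2^{-k}\le r_k\le2\eta$ everywhere. Also,
$v_k=1+b_k^+$ almost everywhere, and $\Pi(v_k)\le1+C$. For $k\in\mathcal K$
and $2^k<n\le M2^k$, set $p_n=P_{r_k}$. For $n\le2^{k_0}$, use $P_{r_{k_0}}$.
We have $P_{r_k}\ge\eta2^{-k}(1+C)^{-1}\Pi$, and the block with index $k$
contains $(M-1)2^k$ steps. This gives constants $\kappa_n$ with
$\sum\kappa_n=\infty$.

Realize each step by first selecting one of the three terms in \eqref{eq:Pr}.
Call $n$ a \emph{renewal} if $x_n$ is drawn from the second term. Let
$\mathcal F_n$ be generated by the states and the selections up to time $n$.

\emph{Step 2: one excursion.} Fix $k$, and write $f$, $v$, $r$ for $f_k$,
$v_k$, $r_k$. Let $(y_i)_{i\ge0}$ be a homogeneous chain with kernel $P_r$,
and let $\zeta\ge1$ be its first renewal. Define
\[
\sigma=\min\Big\{j\ge1:\ \sum_{i<j}v(y_i)\ge(M-2)2^k\Big\}.
\]
Then $\sigma\le(M-2)2^k$ and $\sum_{i<\sigma}v(y_i)\le M2^k$. Say that the
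path \emph{succeeds} if $f(y_i)>0$ for all $i<\sigma$. Let $s_k$ be the
probability of success when $y_0\sim\nu_r$. We claim that
\begin{equation}\label{eq:success}
(1+C)s_k\ge\tfrac12\Pi(b_k^+)-\eta^{-1}2^kD(f_k).
\end{equation}

The event $\{j\le\sigma\}$ is determined before step $j$. So, from any
starting point $x$,
\[
\P_x(\zeta\le\sigma)\le\E_x\sum_{j=1}^\sigma r(y_{j-1})\le\eta M\le\tfrac14.
\]
Let $\phi(x)=\P_x\big(f(y_i)=0\text{ for some }0\le i<\zeta\big)$. The
probability of success from $x$ is at least
$3/4-\phi(x)\ge1/2-\phi(x)^2$. As $0\le f\le1$, it follows that
\begin{equation}\label{eq:success1}
\Pi(v)s_k\ge\tfrac12\Pi(vf^2)-\Pi(v\phi^2f^2).
\end{equation}
Conditioning on the first step shows that $L\phi+r\phi=0$ on $\{f>0\}$. As in
the proof of Caccioppoli's inequality, multiply by $\phi f^2$, integrate, and
use \eqref{eq:green} with the identity
\begin{multline*}
\{\phi(x)-\phi(z)\}\{\phi(x)f(x)^2-\phi(z)f(z)^2\}\\
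=\{\phi(x)f(x)-\phi(z)f(z)\}^2-\phi(x)\phi(z)\{f(x)-f(z)\}^2.
\end{multline*}
The result is $\Pi(r\phi^2f^2)=-\Pi(\phi f^2L\phi)\le D(f)$, that is,
$\Pi(v\phi^2f^2)\le\eta^{-1}2^kD(f)$. Moreover $\Pi(vf^2)\ge\Pi(b_k^+)$,
because $f=1$ almost everywhere on $\{b_k>0\}$. Substituting in
\eqref{eq:success1} proves \eqref{eq:success}. By
Lemma~\ref{lem:decomposition}(ii), we conclude that
$\sum_{k\in\mathcal K}s_k=\infty$.

\emph{Step 3: infinitely many successes.} We now work under $\P=\P_\Pi$. For
$k\in\mathcal K$, let $T_k$ be the first $n\in(2^k,2^{k+1}]$ that is a renewal
and satisfies $S_n(|u|)\le C2^k$. Put $T_k=\infty$ if there is none, and let
$t_k=\P(T_k<\infty)$. For $n$ in this range, $S_n(|u|)$ is
$\mathcal F_{n-1}$-measurable, and Markov's inequality gives
$\P(S_n(|u|)\le C2^k)\ge1/2$. Hence
\[
\P(T_k=n)=\E\big[r_k(x_{n-1});\ T_k\ge n,\ S_n(|u|)\le C2^k\big]
\ge\eta2^{-k}(\tfrac12-t_k).
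\]
Summing over $n$ gives $t_k\ge\eta(1/2-t_k)$, and so $t_k\ge\eta/4$.

Let $G_k$ be the event that $T_k<\infty$ and the path $y_i=x_{T_k+i}$
succeeds. Since $T_k+\sigma\le M2^k$, this path uses only the kernel
$P_{r_k}$, and $G_k\in\mathcal F_{M2^k}$. Given $\mathcal F_{n-1}$ and
$\{T_k=n\}$, the state $x_n$ has law $\nu_{r_k}$. Therefore $\P(G_k)=t_ks_k$
and, for $j<k$ in $\mathcal K$,
\[
\P(G_j\cap G_k)\le\P(G_j)s_k\le(4/\eta)\,\P(G_j)\P(G_k).
\]
We use the lemma of Kochen and Stone (1964): if $\sum\P(G_k)=\infty$ and
$\P(G_j\cap G_k)\le c\,\P(G_j)\P(G_k)$ for all $j\ne k$, then infinitely many
$G_k$ occur with probability at least $1/c$. Here that probability is at least
$\eta/4$.

\emph{Step 4: the averages.} On $G_k$, put $n=T_k+\sigma$ and
$Z=\sum_{i=T_k}^{n-1}b_k(x_i)$. By Lemma~\ref{lem:decomposition}(i),
$b_k=v_k-1\ge0$ almost everywhere on $\{f_k>0\}$. Each $x_i$ has law $\Pi$, so
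almost surely on $G_k$
\[
Z\ge0\quad\text{and}\quad\sigma+Z\ge(M-2)2^k.
\]
By Lemma~\ref{lem:approx}, almost surely, for all large $k$ at which $G_k$
occurs,
\[
S_n(u)\ge S_{T_k}(u)+Z-2^k\ge Z-(C+1)2^k.
\]
If $Z\ge(C+1)2^k$, then $S_n(u)\ge0$. Otherwise
$n>2^k+\sigma\ge(M-C-2)2^k$ and $S_n(u)\ge-(C+1)2^k$. In both cases
$S_n(u)/n\ge-\gamma$. Thus $\limsup S_n(u)/n\ge-\gamma$ with positive
probability, and by Lemma~\ref{lem:tail}(ii) with probability one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:independent}]
Here $K(x,dz)=\epsilon\min\{1/w(x),1/w(z)\}\Pi(dz)$. Put $W=\max(w,1)$. Choose
$t\ge1$ such that $A=\{W\le t\}$ has positive probability, and let
$\lambda=\Pi(\cdot\mid A)$. For $z\in A$ the minimum is at least
$1/\{tW(x)\}$. Jensen's inequality then gives
\[
D(f)\ge\frac{\epsilon\,\Pi(A)}{2t}\int\frac{\{f-\lambda(f)\}^2}W\,d\Pi.
\]
By Corollary~\ref{cor:criteria}(ii), $\Gamma(h)$ is at most the right side of
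\eqref{eq:Gamma independent}.

For the reverse inequality, suppose that $u=h-a$ satisfies
$\Pi(u^+\log W)=\infty$, and put $F=(u^+W)^{1/2}$. Since $\Pi(1/w)\le1$, we
have $K(x,E)\le1/W(x)$. Hence $D(F)\le2\Pi(F^2/W)=2\Pi(u^+)<\infty$. Also
$u>0$ on $\{F>0\}$, and $\Lambda(u^+,F)=\Pi(u^+\log(1+W))=\infty$.
Lemma~\ref{lem:tests}(ii) gives $J(h-a)=\infty$, so $\Gamma(h)\ge a$. As
$\Gamma(h)\ge\Pi(h)$, this proves \eqref{eq:Gamma independent}.

Part (i) follows by applying \eqref{eq:Gamma independent} to $h$ and $-h$.
Since $\Pi(\log^-w)\le\Pi(1/w)\le1$, the condition in (ii) is equivalent to
$\Pi(\log^+w)<\infty$. Sufficiency in (ii) and (iii) now follows from (i). If
$\Pi(\log^+w)=\infty$, take $h=1_{\{w>t\}}$. If $w$ is not essentially
bounded, there is an integrable $V\ge0$ with $\Pi(V\log^+w)=\infty$, and we
take $h=(1+V)1_{\{w>t\}}$. In both cases \eqref{eq:Gamma independent} gives
$\Gamma(h)\ge1>\Pi(h)$ for large $t$.
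\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:walk}]
Here $Q(dx,dz)=\epsilon\varphi(z-x)\min\{\pi(x),\pi(z)\}\,dx\,dz$. Let
$\varphi$ be bounded away from zero on the closed ball of radius $\ell>0$
about the origin. Then $K^m(x,\cdot)$ has a positive density on the open ball
of radius $m\ell$ about $x$, so $K$ and $K^2$ are irreducible.

We verify \eqref{eq:weighted} by the path method of Diaconis and Stroock
(1991). Let $B$ be the unit ball and, for $j\ge1$, let
$A_j=\{x:j-1\le|x|<j\}$ and $n=\lceil(j+1)/\ell\rceil$. For $x\in A_j$ and
$y\in B$, put $z_i=y+(i/n)(x-y)$. Then $|z_i-z_{i-1}|\le\ell$ and
\[
\{f(x)-f(y)\}^2\frac{\pi(x)}{R(x)}
\le n\sum_{i=1}^n\{f(z_i)-f(z_{i-1})\}^2\min\{\pi(z_{i-1}),\pi(z_i)\}.
\]
The linear map $(x,y)\mapsto(z_{i-1},z_i)$ has determinant of absolute value
$n^{-d}$. Hence, for constants $c_1$ and $c_2$ that do not depend on $j$ or
$f$,
\[
\int_{A_j}\int_B\{f(x)-f(y)\}^2\frac{\pi(x)}{R(x)}\,dy\,dx
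\le c_1n^{d+2}D(f)\le c_2j^{d+2}D(f).
\]
Divide by $j^{d+4}$, sum over $j$, and apply Jensen's inequality in $y$. This
gives \eqref{eq:weighted} with $\lambda$ uniform on $B$ and
$W(x)=(1+|x|)^{d+4}R(x)$. Part (i) and the sufficiency in Part (ii) follow
from Corollary~\ref{cor:criteria}(ii). If $\varphi$ has finite variance, then
$F(x)=|x|$ has $D(F)<\infty$, and the necessity in Part (ii) follows from
Theorem~\ref{thm:classes}(ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ACMH}]
No random walk step is made at odd $n$. Keeping only the accepted proposals
from $q_n^*$ gives, for such $n$,
\[
p_n(x,dz)\ge\omega_n\min\Big\{q_n^*(z),\frac{\pi(z)q_n^*(x)}{\pi(x)}\Big\}dz
\ge\omega_n\beta_0\min\Big\{\frac1{w(z)},\frac1{w(x)}\Big\}\Pi(dz).
\]
The schedule is therefore admissible for the kernel in
Theorem~\ref{thm:independent} with $\epsilon=\frac12\beta_0\inf_n\omega_n$.
For this kernel each $K(x,\cdot)$ is equivalent to $\Pi$, and
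$\inf_xK(x,E)>0$ when $w$ is bounded. The result follows from
Theorems~\ref{thm:ergodic} and \ref{thm:independent}.
\end{proof}

\end{document}
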